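# A Noncompact Simplex in $L^p$ ($p$ Not Even) on Which the Identity Is the Only Nonexpansive Mapping Requiring Summable Errors

Claude

*Autonomous unpublished manuscript*

For each $p\in[1,\infty)$ which is not an even integer, we construct a noncompact, bounded, closed, and convex subset of $L^p[0,1]$ on which the even iterates of every nonexpansive self-mapping other than the identity converge uniformly to a retraction onto a segment. The inexact orbits of such a mapping therefore converge to this segment whenever the errors tend to zero. In contrast, every noncompact, bounded, closed, and convex subset of a Hilbert space carries a nonexpansive mapping whose exact orbits have a common limit, but which tolerates no nonsummable sequence of errors. Among the spaces $L^p[0,1]$, $1\le p<\infty$, only $L^2$ has this property.

## 1. Introduction

Summable computational errors do little harm to the iterates of a nonexpansive mapping of a complete metric space. They preserve convergence to fixed points [1], to a common attracting set [2], and to compact sets which depend on the orbit [3]. In [3], Pustylnik, Reich, and Zaslavski give two examples showing that summability cannot be dropped. The first is the identity. The second is the left shift on the simplex $\{x\in\ell^1:x\ge0,\ \sum x_i\le1\}$. Its exact orbits all tend to the origin, and yet every nonsummable sequence of errors allows an inexact orbit, from any initial point, which approaches no compact set.

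The identity is available on every noncompact convex set. We ask whether the same is true of the second example. It is known that errors tending to zero are harmless when the exact orbits converge uniformly (see [4] and the references there). It is also known that on a bounded, closed, and convex set, uniform convergence holds for all nonexpansive mappings outside a $\sigma$-porous family [5]. These results do not say how small the exceptional family can be on a noncompact domain.

We show that the identity can be the only mapping which requires summable errors. This happens on an affine copy of the above simplex in $L^p[0,1]$, with its usual norm, whenever $1\le p<\infty$ is not an even integer. For all other nonexpansive self-mappings of this set, [3, Theorem 2.1] improves in three ways: nothing is assumed about exact orbits, the errors need only tend to zero, and the compact set is a segment independent of the orbit. For $p=4,6,\dots$ we prove a weaker result, which still excludes an example of the second kind. In Hilbert space, such an example exists on every noncompact, bounded, closed, and convex set.

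Several of our tools have antecedents. We use skewed random variables in the way Opial [6] used skewed periodic functions to show that $L^p$, $p\ne2$, fails his condition. A related tilting of the norm along positive sequences was used by Japón and Laguna-Ricart [7] to obtain an unbounded set with the fixed point property. Lemma 4.1 is a nonlinear relative of the existence of norms without nontrivial norm-one projections, proved in finite dimensions in [8] and on $\ell^2$ in [9]. The role of noneven exponents is familiar from [10], and our limiting procedure is in the spirit of spreading models [11].

The convergence theorem is stated in Section 2 and proved in Sections 3–5. Section 6 contains the Hilbert space example.

## 2. Convergence to segments

All spaces are real, and a segment may reduce to a point. Let $C$ be a subset of a Banach space and let $T:C\to C$ be nonexpansive. An *inexact orbit with errors* $\{\gamma_n\}_{n=0}^\infty\subset[0,\infty)$ is a sequence $\{x_n\}_{n=0}^\infty\subset C$ such that
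$$\|x_{n+1}-Tx_n\|\le\gamma_n,\qquad n=0,1,\dots. \tag{2.1}$$
It *converges to a set* $K$ if $\operatorname{dist}(x_n,K)\to0$.

**Theorem 2.1.** *Let $1\le p<\infty$, $p\ne2$. There is a noncompact, bounded, closed, and convex set $C\subset L^p[0,1]$ such that the following assertions hold for every nonexpansive $T:C\to C$.*

(a) *If all exact orbits of $T$ converge to the same point, then they converge uniformly on $C$.*

(b) *If $p$ is not an even integer and $T$ is not the identity, then $\{T^{2n}\}$ converges uniformly on $C$ to a retraction onto a segment $K$, and $T(K)=K$.*

**Corollary 2.2.** *In case* (a) *or* (b) *of Theorem 2.1, every inexact orbit of $T$ with errors $\gamma_n\to0$ converges to the common limit point or to the segment $K$, respectively.*

*Proof.* Denote the point or the segment by $K$. By (2.1), $\|x_{n+N}-T^Nx_n\|\le\gamma_n+\dots+\gamma_{n+N-1}$. Hence
$$\limsup_{n\to\infty}\operatorname{dist}(x_n,K)\le\sup_{x\in C}\operatorname{dist}(T^Nx,K)$$
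for every $N$, and the right-hand side tends to zero as $N\to\infty$. $\square$

Assertion (b) is the most that a noncompact convex set allows. With nonsummable errors, an inexact orbit of the identity can visit any prescribed sequence of points. By the Hahn–Banach theorem, every segment in a convex set is the range of a nonexpansive retraction. Composing this retraction with the reflection of the segment shows that one must pass to even iterates. We do not know whether a set with property (b) exists in $L^p$ for $p=4,6,\dots$.

## 3. Construction of the set

The space $L^{3/2}[0,1]$ is linearly isometric to a subspace of $L^1[0,1]$ [12, Section 6.4]. We may therefore assume in Sections 3–5 that $1<p<\infty$, $p\ne2$.

Let $I=\mathbb N\cup(\mathbb N\times\mathbb N)$ and $\widehat H=\ell^2(I)$, with inner product $\langle\cdot,\cdot\rangle$, Euclidean norm $|\cdot|$, and basis vectors $e_i$. Let $P$ and $P_m$ be the coordinate projections onto $H=\ell^2(\mathbb N)$ and $\operatorname{span}\{e_1,\dots,e_m\}$. We call $\{j\}\times\mathbb N$ the $j$th *block*, and write $a^{(j)}=\sum_la_le_{(j,l)}$ for $a\in H$. Put
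$$\widehat\Delta=\Big\{x\in\widehat H:x\ge0,\ \sum_{i\in I}x_i\le1\Big\},\qquad \Delta=\widehat\Delta\cap H. \tag{3.1}$$
Both sets are bounded, closed, convex, and noncompact. The set $C$ will be $\Delta$, under an equivalent norm which embeds isometrically in $L^p$. The blocks are auxiliary: they will record mass which escapes to infinity.

Let $g$ be a standard Gaussian variable and set $\varphi(t)=\mathbb E|t+g|^p$. The function $\varphi$ is even and smooth, all its derivatives grow at most polynomially, and $\varphi(t)\ge|t|^p$. Moreover,
$$\varphi^{(4)}(0)=\mathbb E\big[|g|^p(g^4-6g^2+3)\big]=p(p-2)\,\mathbb E|g|^p\ne0.$$
Choose a bounded random variable $\xi$ with $\mathbb E\xi=0$ and $\varphi^{(4)}(0)\,\mathbb E\xi^3>0$. Let $g_i,\xi_i$, $i\in I$, be mutually independent copies of $g,\xi$. For $0<\delta<1$, define
$$G(x)=\sum_ix_ig_i,\qquad Z(x)=x_1+\delta\sum_{i\ne1}x_i\xi_i .$$
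By Hoeffding's inequality, $x\mapsto\sum x_i\xi_i$ is bounded from $\widehat H$ into every $L^r$, $r<\infty$. Hence
$$\Phi_0(x):=\mathbb E|G(x)+Z(x)|^p=|x|^p\,\mathbb E\varphi\big(Z(x)/|x|\big) \tag{3.2}$$
is $O(|x|^p)$ and is smooth away from the origin on every finite-dimensional subspace.

**Lemma 3.1.** *If $\delta$ is small enough, then $\mathbb E\varphi'(Z(v))>0$ whenever $v\ge0$, $|v|=1$, and $Pv=0$.*

*Proof.* Enumerate $\mathbb N\times\mathbb N$ and put $U_i=\sum_{l>i}v_l\xi_l-\sum_{l<i}v_l\xi_l$. We change the signs of the $\xi_i$ one at a time. Since $\varphi'$ is odd, this gives
$$2\,\mathbb E\varphi'(Z(v))=\sum_i\mathbb E\big[\varphi'(\delta U_i+\delta v_i\xi_i)-\varphi'(\delta U_i-\delta v_i\xi_i)\big].$$
The variable $U_i$ is independent of $\xi_i$, and each of its moments is bounded uniformly in $i$ and $v$. By Taylor's formula and $\mathbb E\xi=0$, the $i$th summand equals
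$$\tfrac13\delta^3v_i^3\,\mathbb E\xi^3\,\mathbb E\varphi^{(4)}(\delta U_i)+O(\delta^4v_i^4)=\tfrac13\delta^3v_i^3\big(\varphi^{(4)}(0)\,\mathbb E\xi^3+O(\delta)\big),$$
uniformly in $i$ and $v$. The assertion follows. $\square$

Fix such a $\delta$. Suppose for the moment that $p$ is not an even integer, say $2n-2<p<2n$. For $p<q<2n$, put
$$\psi_q(t)=\int_1^\infty\varphi(st)\,s^{-q-1}\,ds .$$
Write $\varphi(u)=Q(u)+u^{2n}h(u)$, where $Q$ is a polynomial of degree at most $2n-2$ and $h$ is smooth and even. Then
$$\psi_q(t)=c_q|t|^q+\int_1^\infty Q(st)s^{-q-1}ds-t^{2n}\int_0^1h(st)s^{2n-q-1}ds, \tag{3.3}$$
where $c_q=\int_0^\infty(\varphi-Q)(u)\,u^{-q-1}du$. The last two terms in (3.3) are smooth in $t$. Since $\varphi(u)\ge|u|^p$, we have $c_q\to\infty$ as $q\downarrow p$. We may thus choose
$$p<q_1<q_2<\dots<q_*$$
so that $(p,q_*]$ contains no integer and all the $c_{q_k}$ are positive.

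Let $f_1,f_2,\dots$ list the functionals $x\mapsto x_i+x_j$ on $\widehat H$, where $i\le j$ belong to $\mathbb N$. Define
$$\Phi_k(x):=\int_1^\infty\mathbb E|G(x)+sf_k(x)|^p\,s^{-q_k-1}ds=|x|^p\psi_{q_k}\big(f_k(x)/|x|\big).$$
Choose $\lambda_k>0$ so that $\lambda_k\psi_{q_k}$ has norm at most $2^{-k}$ in the Hölder space $C^{q_k}[-2,2]$. Finally, put
$$\|x\|^p=|x|^p+\Phi_0(x)+\sum_{k\ge1}\lambda_k\Phi_k(x). \tag{3.4}$$
If $p$ is an even integer, we use (3.4) with the last sum omitted.

Each term in (3.4) is the $p$th power of the $L^p$ norm of a linear function of $x$. A countable $\ell^p$-sum of separable $L^p$ spaces embeds isometrically in $L^p[0,1]$. Thus $\|\cdot\|$ is an equivalent norm, and $(\widehat H,\|\cdot\|)$ is isometric to a subspace of $L^p[0,1]$. In particular, it is uniformly convex and uniformly smooth. We identify $\Delta$ with its image $C$. Until the end of Section 5, nonexpansiveness refers to $\|\cdot\|$.

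We need three properties of this norm. First, let $v$ be as in Lemma 3.1. The derivative of $\Phi_0$ at $v$ in the direction $e_1$ is $\mathbb E\varphi'(Z(v))>0$, while those of the other terms in (3.4) vanish. By homogeneity,
$$\|v-te_1\|<\|v\|\quad\text{for small }t>0,\text{ whenever }v\ge0,\ v\ne0,\ Pv=0. \tag{3.5}$$

Second, let $m\ge1$. Call a bounded linear operator $A$ an *$m$-relabeling* if it fixes $e_1,\dots,e_m$, annihilates some (possibly none) of the other basis vectors, and maps the rest injectively to basis vectors other than $e_1,\dots,e_m$. Clearly $|Ax|\le|x|$. The variables $g_i+\delta\xi_i$ are independent, centered, and identically distributed, so $\Phi_0(Ax)\le\Phi_0(x)$ by Jensen's inequality. For a fixed value of $f_k(x)$, the quantity $\Phi_k(x)$ is a nondecreasing function of $|x|$. Since $\lambda_k\Phi_k(x)\le2^{-k}|x|^p$, there are numbers $\eta_m\to0$ such that every $m$-relabeling satisfies
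$$\|A\|\le1+\eta_m,\qquad\text{and}\qquad\|A\|\le1\ \text{ if }A\text{ fixes }H\text{ pointwise}. \tag{3.6}$$

The third property concerns the derivative $J(y)$ of the norm at $y\ne0$. The mapping $J$ is continuous, odd, and constant on open rays.

**Lemma 3.2.** *Assume that $p$ is not an even integer. Let $Y\subset\widehat H$ be a two-dimensional subspace with $PY\ne\{0\}$. If $J(y)d=0$ for all nonzero $y\in Y$, then $Pd=0$.*

*Proof.* Suppose that $d_j\ne0$ for some $j\in\mathbb N$. Choose $y\in Y$ and $i\in\mathbb N$ with $y_i\ne0$. One of the functionals $2x_i$, $2x_j$, $x_i+x_j$ is nonzero at both $y$ and $d$. Hence there is a least $k$ such that $f_k|_Y\ne0$ and $f_k(d)\ne0$.

Let $y$ vary over the circle $\Gamma=\{y\in Y:|y|=1\}$ and put $t_l=f_l(y)$. The derivative of $\lambda_l\Phi_l$ at $y$ in the direction $d$ is
$$\lambda_l\big(p\psi_{q_l}(t_l)-t_l\psi_{q_l}'(t_l)\big)\langle y,d\rangle+\lambda_l\psi_{q_l}'(t_l)f_l(d). \tag{3.7}$$
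Set $\alpha=q_{k+1}-1$. For $l>k$, the function (3.7) has norm $O(2^{-l})$ in $C^\alpha(\Gamma)$. For $l\le k$, its first summand belongs to $C^\alpha(\Gamma)$ by (3.3), because $q_l>\alpha$. For $l<k$, its second summand vanishes, by the choice of $k$ and because $\psi_{q_l}'(0)=0$. The first two terms of (3.4) contribute smooth functions.

The sum of all these derivatives is zero, so $\psi_{q_k}'(t_k)\in C^\alpha(\Gamma)$. However, $t_k$ has a simple zero on $\Gamma$, and
$$\psi_{q_k}'(t)=q_kc_{q_k}|t|^{q_k-1}\operatorname{sgn}t+\text{a smooth function}.$$
This is a contradiction, since $q_k-1$ is not an integer and is smaller than $\alpha$. $\square$

## 4. Two lemmas on fixed point sets

We use the following result of Bruck [13, 14]; see also Reich [15]. Let $D$ be a nonempty, bounded, closed, and convex subset of a uniformly convex and uniformly smooth space, and let $F$ be the fixed point set of a nonexpansive self-mapping of $D$. Then $F$ is closed and convex, and there is a nonexpansive retraction $R:D\to F$ such that
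$$J(y-Rx)(x-Rx)\le0\qquad\text{for all }x\in D,\ y\in F\setminus\{Rx\}. \tag{4.1}$$

**Lemma 4.1.** *If $p$ is not an even integer, then a nonexpansive self-mapping of $\Delta$ with three noncollinear fixed points is the identity.*

*Proof.* Let $F$ be the fixed point set, let $R$ be as in (4.1), and suppose that $F\ne\Delta$. There is an injective affine mapping $z:\mathbb R^2\to H$ with $z(s)\in F$ for $|s|\le1$. Since $\Delta\setminus F$ is relatively open in $\Delta$, it contains a point $y\notin z(\mathbb R^2)$. Put $v=y-z(0)$ and
$$\beta(s)=\max\{\tau\ge0:z(s)+\tau v\in F\},\qquad|s|\le1.$$
The function $\beta$ is concave and $\beta(0)<1$. Fix $\tau_0\in(\beta(0),1)$. For $0\le\tau\le\tau_0$ and $|s|\le1-\tau_0$,
$$z(s)+\tau v=(1-\tau)\,z\big(s/(1-\tau)\big)+\tau y\in\Delta.$$

Choose a point $s_0$ of differentiability of $\beta$ with $|s_0|<1-\tau_0$ and $\beta(s_0)<\tau_0$. Let $\ell\ge\beta$ be the tangent affine function at $s_0$. On the disc $D_r=\{s:|s-s_0|\le r\}$, define
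$$x_r(s)=z(s)+(\ell(s)+r^2)v.$$
For small $r$, these points belong to $\Delta\setminus F$. Moreover, uniformly on $D_r$,
$$\|Rx_r(s)-x_r(s)\|\le2\operatorname{dist}(x_r(s),F)=o(r).$$

Take a continuous affine mapping $\pi:H\to\mathbb R^2$ with $\pi(z(s)+\tau v)=s$ for all $s,\tau$. For small $r$, the Lipschitz mapping $\pi\circ R\circ x_r$ moves each point of $D_r$ by at most $r/2$. By Brouwer's theorem, its image contains $D_{r/2}$. By Rademacher's theorem for Hilbert-valued mappings and the area formula, there is an interior point $s$ of $D_r$ at which $R\circ x_r$ has a derivative $L$ of rank two.

Put $x=x_r(s)$. For $\zeta\ne0$, apply (4.1) to the point $Rx_r(s+t\zeta)\in F$ and let $t\downarrow0$. We obtain $J(L\zeta)(x-Rx)\le0$. Replacing $\zeta$ with $-\zeta$ gives equality. Lemma 3.2 now yields $x=Rx$, although $x\notin F$. $\square$

**Lemma 4.2.** *Let $w,a\in H$, $a\ne0$, and suppose that $u_j=w+a^{(j)}\in\widehat\Delta$ for all $j$. If a nonexpansive mapping $S:\widehat\Delta\to\widehat\Delta$ fixes every $u_j$, then it fixes at least two points of $\Delta$. If $p$ is not an even integer, then it fixes every point of $\Delta$.*

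*Proof.* Let $F$ be the common fixed point set of all nonexpansive self-mappings of $\widehat\Delta$ which fix every $u_j$. By separability, countably many of them, say $S_1,S_2,\dots$, already determine $F$. As in [13], $F$ is the fixed point set of $\sum2^{-n}S_n$. Indeed, if $x$ is fixed by this mapping, then $x-u_1$ is an average of the vectors $S_nx-u_1$, whose norms do not exceed its own. By strict convexity, they all equal $x-u_1$. Thus $F$ is closed and convex, and there is a nonexpansive retraction $R:\widehat\Delta\to F$.

By (3.6), every permutation of the blocks is an isometry. It preserves $\widehat\Delta$ and the set $\{u_j\}$, and hence also $F$. Given $x\in F$, interchange its blocks $j$ and $n+j$ for $j\le n$. The resulting points of $F$ converge weakly to $Px$ as $n\to\infty$. Therefore $PF\subset F$. It follows that
$$F_0:=F\cap\Delta=PF$$
contains $w$ and is the fixed point set of the nonexpansive mapping $PR:\Delta\to\Delta$.

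We claim that $F_0\ne\{w\}$. Since $\sum w_i<1$, the point $x=w+te_1$ belongs to $\Delta$ for small $t>0$. By (3.5), we can fix $t$ so that, for all $j$,
$$\|Rx-u_j\|\le\|x-u_j\|=\|a^{(1)}-te_1\|<\|a^{(1)}\|. \tag{4.2}$$
Suppose that $PRx=w$. Let $v_j$ be the part of $Rx$ in the $j$th block, so that $v_j\to0$. Deleting the other blocks and using (3.6), we get
$$\|Rx-u_j\|\ge\|v_j-a^{(j)}\|\longrightarrow\|a^{(1)}\|,$$
contrary to (4.2). Hence $F_0$ contains a point $w'\ne w$. This proves the first assertion.

Now let $p$ not be an even integer. Let $c$ be the centroid of the triangle $\operatorname{conv}\{w,w',u_1\}\subset F$, and let $Y=\operatorname{span}\{w'-w,a^{(1)}\}$. Given $x\in\Delta$, put $v=x-c$, and let $z$ be a weak cluster point, as $t\downarrow0$, of the bounded family
$$z_t=t^{-1}\big(R(c+tv)-c\big).$$
For $y\in Y$ and small $t$, the point $c+ty$ is fixed by $R$. Consequently,
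$$\|y-z\|\le\|y-v\|\qquad\text{for all }y\in Y.$$
Replace $y\ne0$ with $\lambda y$ and let $\lambda\to\pm\infty$. This gives $J(y)(z-v)=0$, so $Pz=Pv$ by Lemma 3.2.

If $F_0$ were contained in a line, then every $Pz_t$ would be a multiple of $w'-w$. The same would then hold for $Pv=x-Pc$, for every $x\in\Delta$, which is absurd. Thus $F_0$ contains three noncollinear points, and $F_0=\Delta$ by Lemma 4.1. $\square$

## 5. Proof of the convergence theorem

For $x\in H$, let $x^*$ be the nonincreasing rearrangement of the moduli of its coordinates. Recall that $|x^*-y^*|\le|x-y|$. We say that a sequence $\{y_i\}\subset\Delta$ has *type* $(w,a)$ if
$$y_i\rightharpoonup w,\qquad|(y_i-w)^*-a|\to0.$$
Since $(y_i-w)^*_l\le2/l$, the rearrangements lie in a fixed compact set. Hence every sequence in $\Delta$ has a subsequence with a type. This subsequence converges in norm exactly when $a=0$.

Write $a\sqcup b$ for the nonincreasing rearrangement of the terms of $a$ and $b$ taken together, and put
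$$\kappa(a)=\|a^{(1)}-a^{(2)}\|.$$
Deleting nonzero coordinates in the blocks decreases the first term of (3.4) and increases none of the others. Therefore
$$\kappa(a\sqcup b)>\kappa(a)\qquad\text{if }b\ne0. \tag{5.1}$$
We record three properties of types.

**(P1)** *Let $\{y_i\}$ have type $(w,a)$. Then $w+a^{(1)}\in\widehat\Delta$. For all $m,M\in\mathbb N$ and all sufficiently large $i$, there are distinct indices $s_1,\dots,s_m>M$ such that*
$$\Big|y_i-w-\sum_{l\le m}a_le_{s_l}\Big|\le\frac3{\sqrt m}.$$

Indeed, the negative part of $y_i-w$ is dominated by $w$, and so tends to zero in norm. Also $P_M(y_i-w)\to0$. Take for $s_1,\dots,s_m$ the positions of the $m$ largest coordinates of $(y_i-w)^+$ beyond $M$, in order of size. These coordinates tend to $a_1,\dots,a_m$, and $|a-P_ma|\le2/\sqrt m$. This gives the estimate, as well as $\sum_{l\le M}w_l+\sum_{l\le m}a_l\le1$.

**(P2)** *If $T:\Delta\to\Delta$ is nonexpansive, and $\{y_i\}$ and $\{Ty_i\}$ have types $(w,a)$ and $(w',a')$, then $\kappa(a')\le\kappa(a)$.*

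To see this, fix $m$, let $i$ be large, and let $j$ be large relative to $i$. By (P1), $y_i-y_j$ is within Euclidean distance $6/\sqrt m$ of a vector $\sum_{l\le m}a_l(e_{s_l}-e_{t_l})$, where all $2m$ indices are distinct and exceed $m$. This vector and $(P_ma)^{(1)}-(P_ma)^{(2)}$ are images of each other under $m$-relabelings. By (3.6), $\|y_i-y_j\|$ differs from $\kappa(a)$ by an amount which tends to zero as $m\to\infty$. The same holds for $\|Ty_i-Ty_j\|$ and $\kappa(a')$.

**(P3)** *Suppose that for each $\nu$ a sequence in $E_\nu\subset\Delta$ has type $(w_\nu,a_\nu)$. If $a_\nu\to a$ and $\{w_\nu\}$ has type $(w,b)$, then some sequence of points $y_\nu\in E_\nu$ has type $(w,a\sqcup b)$.*

As $y$ runs through the $\nu$th sequence, $y-w_\nu$ tends weakly to zero, and so is asymptotically disjoint from $w_\nu-w$. Thus $(y-w)^*\to(w_\nu-w)^*\sqcup a_\nu$. It suffices to choose $y_\nu$ so that this limit is attained within $1/\nu$ and $|P_\nu(y_\nu-w_\nu)|<1/\nu$.

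Now fix a nonexpansive $T:\Delta\to\Delta$ and define
$$\rho=\lim_{n\to\infty}\ \sup\{\kappa(a):\text{some sequence in }T^n(\Delta)\text{ has a type }(w,a)\}. \tag{5.2}$$
The limit exists because the suprema are nonincreasing. One more lemma is needed.

**Lemma 5.1.** *If $\rho>0$, then there are a mapping $S$ satisfying the hypotheses of Lemma 4.2 and integers $n_m\ge1$ such that $T^{n_m}x\rightharpoonup PSx$ for every $x\in\Delta$.*

*Proof.* For each $N$, choose $\{x_i\}\subset\Delta$ such that each of the sequences $\{T^kx_i\}_i$, $0\le k\le N$, has a type $(w_{N,k},a_{N,k})$, and $\kappa(a_{N,N})\ge\rho-1/N$. By (P2),
$$\kappa(a_{N,k})\ge\rho-1/N,\qquad0\le k\le N. \tag{5.3}$$

We claim that the set
$$\Omega=\{(w_{N,k},a_{N,k}):N\ge1,\ N/2\le k\le N\}$$
is relatively compact in norm. It suffices to consider a sequence of its elements with $N\to\infty$. Pass to a subsequence along which the second components converge to some $a$ and the first components have a type $(w,b)$. By (P3), (5.2), and (5.3),
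$$\kappa(a\sqcup b)\le\rho\le\kappa(a).$$
Hence $b=0$ by (5.1), which proves the claim.

By the pigeonhole principle, for large $N$ there are $k<k'$ in $[N/2,N]$ whose types differ by an amount tending to zero. Along a subsequence of values of $N$, both types converge in norm to a pair $(w,a)$. Here $a\ne0$ by (5.3), and $u_j=w+a^{(j)}\in\widehat\Delta$ by (P1).

Given $m$, choose $N,k,k'$ so that the components of both types are within $1/\sqrt m$ of $w$ and $a$. Put $n_m=k'-k$. Applying (P1) successively, select points $y_1,\dots,y_m$ of the sequence $\{T^kx_i\}_i$ and injections
$$s,t:\{1,\dots,m\}^2\to\{m+1,m+2,\dots\}$$
such that, for $j\le m$,
$$\Big|y_j-w-\sum_{l\le m}a_le_{s(j,l)}\Big|\le\frac5{\sqrt m},\qquad
\Big|T^{n_m}y_j-w-\sum_{l\le m}a_le_{t(j,l)}\Big|\le\frac5{\sqrt m}. \tag{5.4}$$

Let $A_m$ and $B_m$ be the $m$-relabelings with
$$A_me_{(j,l)}=e_{s(j,l)},\qquad B_me_{t(j,l)}=e_{(j,l)}\qquad(j,l\le m),$$
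which annihilate all other basis vectors except $e_1,\dots,e_m$. Then $S_m=B_mT^{n_m}A_m$ maps $\widehat\Delta$ into itself and has Lipschitz constant at most $(1+\eta_m)^2$. Since $\widehat\Delta$ is separable and weakly compact, a subsequence of $\{S_m\}$ converges weakly at every point to a nonexpansive mapping $S:\widehat\Delta\to\widehat\Delta$.

Fix $j$. By (5.4), $A_mu_j-y_j\to0$ as $m\to\infty$, and so
$$T^{n_m}A_mu_j-P_mw-\sum_{l\le m}a_le_{t(j,l)}\to0.$$
Applying $B_m$, we obtain $Su_j=u_j$.

Finally, let $x\in\Delta$. Then $A_mx=P_mx\to x$, and the first $m$ coordinates of $S_mx$ and $T^{n_m}P_mx$ coincide. Hence $T^{n_m}x\rightharpoonup PSx$ along the chosen subsequence. $\square$

*Proof of Theorem 2.1.* We first show that $\rho=0$ under the hypotheses of either (a) or (b). Suppose that $\rho>0$, and apply Lemmas 5.1 and 4.2.

In case (a), there are two different points $x$ with $T^{n_m}x\rightharpoonup x$. The sequence $\{n_m\}$ has a subsequence which either tends to infinity or is constant. In the second case, both points are periodic. In either case, both must equal the common limit of the orbits, a contradiction.

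In case (b), $T^{n_m}x\rightharpoonup x$ for every $x\in\Delta$. Therefore
$$\|x-y\|\le\liminf_m\|T^{n_m}x-T^{n_m}y\|\le\|Tx-Ty\|.$$
Thus $T$ is an isometry, and it is affine by strict convexity. Its range is closed and convex, hence weakly closed, and so equals $\Delta$. Consequently, $T$ permutes the extreme points $0,e_1,e_2,\dots$ of $\Delta$. Since $T^{n_m}e_i\rightharpoonup e_i$, each $e_i$ is periodic. The barycenters of three different finite cycles are noncollinear fixed points. By Lemma 4.1, $T$ is the identity, again a contradiction.

Hence $\rho=0$. It follows that every sequence of points $y_n\in\overline{T^n(\Delta)}$ is relatively compact. Its cluster points belong to
$$K=\bigcap_n\overline{T^n(\Delta)}.$$
Thus $K$ is nonempty and compact, and
$$\sup_{x\in\Delta}\operatorname{dist}(T^nx,K)\to0. \tag{5.5}$$

Clearly $T(K)\subset K$. If $z\in K$, write $z=\lim T^{n+1}x_n$. Any cluster point of $\{T^nx_n\}$ is then a preimage of $z$ in $K$, so $T(K)=K$. A nonexpansive surjection of a compact metric space is an isometry [16]. In case (a), $K$ is therefore a single point, and (5.5) proves the assertion.

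In case (b), the compactness of the isometry group of $K$ provides $k_i\to\infty$ such that $T^{k_i}$ tends to the identity on $K$. By (5.5) and a diagonal argument, we may assume that $T^{k_i}$ converges pointwise on $\Delta$. The limit is a nonexpansive retraction onto $K\ne\Delta$. Hence $K$ is convex, and by Lemma 4.1 it is a segment.

An isometry of a segment onto itself is an involution, so $T^2$ fixes $K$ pointwise. Consequently,
$$\|T^{2n'}x-T^{2n}x\|\le2\operatorname{dist}(T^{2n}x,K)\qquad\text{for }n'\ge n.$$
By (5.5), $\{T^{2n}\}$ converges uniformly to a retraction onto $K$. $\square$

## 6. Example of nonconvergence to compact sets in Hilbert spaces

The exponent $p=2$ has to be excluded from Theorem 2.1. In fact, the conclusion of [3, Theorem 4.1] can be realized on every noncompact, bounded, closed, and convex set in Hilbert space. Recall that $T$ is *firmly nonexpansive* if $|Tx-Ty|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y$.

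**Theorem 6.1.** *Let $D$ be a noncompact, bounded, closed, and convex subset of a Hilbert space. There is a firmly nonexpansive $T:D\to D$ whose exact orbits all converge to the same point, and which has the following property. For every $x_0\in D$ and every $\{\gamma_n\}\subset[0,\infty)$ with $\sum\gamma_n=\infty$, some inexact orbit with these errors starts at $x_0$ and converges to no compact set.*

*Proof.* The set $D$ contains a weakly convergent sequence with no norm convergent subsequence. Translate its weak limit to the origin. By convexity, there are $r>0$ and unit vectors $u_i\rightharpoonup0$ with $ru_i\in D$. Passing to a subsequence, we may assume that $|\langle u_i,u_j\rangle|\le4^{-j}$ for $i<j$. Then
$$\sum_{j\ne i}|\langle u_i,u_j\rangle|<2^{-i}. \tag{6.1}$$

Put $v_i=(1-2^{-i})^{1/2}u_i$. The symmetric matrix $M=(|\langle v_i,v_j\rangle|)$ has row sums $\sigma_i<1$, so
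$$\sum_{i,j}M_{ij}|t_i||t_j|\le\sum_i\sigma_it_i^2<|t|^2\qquad\text{for }0\ne t\in\ell^2.$$
Thus $Vt=\sum t_iv_i$ defines an operator of norm at most one. Moreover, $M$ is self-adjoint, has norm at most one, and has neither $1$ nor $-1$ as an eigenvalue. By the spectral theorem, $M^nt\to0$ for every $t\in\ell^2$.

Let $\Pi$ be the Euclidean nearest point projection of $\ell^2$ onto $r\Delta$, and define
$$T=V\Pi V^*.$$
Since $V(r\Delta)\subset D$, this mapping takes $D$ into itself. It is firmly nonexpansive because $\Pi$ is and $\|V\|\le1$.

We have $0\le(\Pi t)_i\le|t_i|$, since otherwise lowering the $i$th coordinate of $\Pi t$ would give a nearer point of $r\Delta$. Hence the vectors $t^{(n)}=\Pi V^*T^nx$ satisfy $0\le t^{(n+1)}\le Mt^{(n)}$ coordinatewise. It follows that $T^{n+1}x=Vt^{(n)}\to0$ for every $x\in D$.

Put $z_i=rv_i$. By (6.1), $V^*z_i-re_i\to0$. Since $V\Pi(re_i)=z_i$, we obtain
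$$\varepsilon_i:=|Tz_i-z_i|\to0.$$

Suppose that $x_0,\dots,x_n$ have been constructed. Choose $N$ with $\gamma_n+\dots+\gamma_{n+N-1}\ge\operatorname{diam}D$, and then choose a large $i$. For $n\le k<n+N$, obtain $x_{k+1}$ by moving from $Tx_k$ toward $z_i$ through the distance $\min\{\gamma_k,|Tx_k-z_i|\}$. Then
$$|x_{k+1}-z_i|\le\max\{0,|x_k-z_i|+\varepsilon_i-\gamma_k\},$$
and so $|x_{n+N}-z_i|\le N\varepsilon_i$. Since $i$ is chosen after $N$, this bound can be made arbitrarily small.

Repeating this step, we obtain an inexact orbit and increasing sequences $\{n_\nu\}$, $\{i_\nu\}$ with $x_{n_\nu}-z_{i_\nu}\to0$. The points $x_{n_\nu}$ tend weakly to zero while their norms tend to $r$. They have no convergent subsequence, so the orbit converges to no compact set. $\square$

Combining Theorem 6.1 with Corollary 2.2, applied with $\gamma_n=1/(n+1)$, we arrive at the following characterization.

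**Corollary 6.2.** *For $1\le p<\infty$, the following assertions are equivalent.*

(i) *Every noncompact, bounded, closed, and convex subset of $L^p[0,1]$ has a nonexpansive self-mapping whose exact orbits share a limit and which, for each nonsummable sequence of errors, has an inexact orbit converging to no compact set.*

(ii) $p=2$.
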